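\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\Fq}{\mathbb{F}_{q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\Li}{\operatorname{Li}}

\begin{document}

\title[Explicit good quasi-twisted codes]{Explicit Good Quasi-Twisted Codes of Fixed Index for Almost All Co-Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Counting arguments have shown since 1969 that quasi-cyclic codes of fixed index can have linear minimum distance, but they give no efficient way to find such a code with certainty. We construct such codes in deterministic polynomial time. For every fixed finite field, twisting constant $\lambda$ and index $\ell\geq 4$, and for all $m$ in a set of natural density one, we obtain a $\lambda$-quasi-twisted code of length $m\ell$ whose rate and relative distance are bounded away from zero. The rate can approach $1-3/\ell$, and a constant fraction of errors can be corrected in polynomial time. The distance estimate has the product form of the generalized spectral bound, with elliptic curves in place of defining sets. For every $m$, including primes, and every $1\leq t<\ell$, we also construct codes of rate at least $1-t/\ell$ and distance $\Omega((m/\log m)^{t/(t+1)})$. This answers a question of Guruswami and Li on Weldon codes.
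\end{abstract}

\maketitle
\pagestyle{plain}

\section{Introduction}\label{intro}

The BCH bound is a design tool as well as an estimate: one prescribes the zeros of a cyclic code and obtains a guaranteed minimum distance and a decoder. Whether cyclic or constacyclic codes over a fixed field can be \emph{good}, that is, have rate and relative distance bounded away from zero, is a long-standing open problem.

Quasi-cyclic (QC) and quasi-twisted (QT) codes of length $m\ell$ are invariant under a shift by $\ell$ positions. Here $\ell$ is the index and $m$ is the co-index. When $\ell$ is fixed, these codes are nearly as symmetric as cyclic codes, and good ones exist by the work of Chen, Peterson and Weldon \cite{CPW}, Kasami \cite{K}, Chepyzhov \cite{Ch}, and Bazzi and Mitter \cite{BM}. All of these proofs are by counting or random choice.

Lower bounds on the distance of a given code have been developed separately. Jensen's bound \cite{J} uses the concatenated structure. The spectral bound of Semenov and Trifonov \cite{ST} was extended by Zeh and Ling \cite{ZL}, Ezerman et al.\ \cite{ELLOT}, Luo et al.\ \cite{LELO} and \"Ozkaya \cite{O}. Both approaches reduce the problem to constacyclic codes of length $m$. The Jensen bound can certify a good family of fixed index only if good constacyclic codes exist (see Section \ref{res sect}), and the spectral bounds need many eigenvalues with a common eigenvector.

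Among deterministic constructions, the good QC codes of Jeronimo et al.\ \cite{JMOPT} have index of order at least $\log m$. Berlekamp and Justesen \cite{BJ} showed that concatenation with a cyclic Reed--Solomon code can preserve cyclic symmetry. Their idea also works with a small good QC inner code, but only for the very special $m$ for which the alphabet of the outer code contains the required roots of unity. For primes $m$ having $q$ as a primitive root, Guruswami and Li \cite{GL} used circulants to construct Wozencraft codes of distance $\Omega(\sqrt m)$. They asked whether a larger fixed number of blocks gives more.

In this paper, we construct good QT codes of any fixed index $\ell\geq4$, over any fixed field $\Fq$ and with any twisting constant, for \emph{almost every} co-index. Fix integers $\ell>k_0>k_1>k_2\geq1$ and $\varepsilon>0$. For all $m$ in a set of density one, Theorem \ref{main} gives, in deterministic polynomial time, a code of rate at least $k_2/\ell-\varepsilon$ and relative distance at least
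\[
H_q^{-1}\Bigl(1-\frac{k_0}{\ell}\Bigr)\Bigl(1-\frac{k_1}{k_0}\Bigr)\Bigl(1-\frac{k_2}{k_1}\Bigr)-\varepsilon,
\]
where $H_q$ is the $q$-ary entropy function. The code can be decoded up to half of this bound in polynomial time. We know of no earlier deterministic polynomial-time construction of good codes of fixed index over a fixed field that covers even a positive proportion of the co-indices. The set above excludes the primes. For every $m$, Theorem \ref{every} gives distance $\Omega(m^{1-\varepsilon})$ at any rate below $1$, with an index that depends only on $\varepsilon$ and the rate.

Our starting point is the shape of the generalized spectral bound in \cite{LELO,O}. A typical term there is a lower bound on the number of nonzero rows of a codeword, multiplied by a lower bound on the weight of each nonzero row. We keep this shape but count rows on an elliptic curve. A torsion point of any prescribed order is available over every sufficiently large field, so no roots of unity are needed. The large fields are found inside the constituents belonging to smaller factors of $m$. The main step is to prove that almost every integer has a factorization for which these fields are large enough to carry the curves and small enough to be searched.

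Section \ref{basics} collects the notation and the quoted results. Section \ref{main sect} proves the main theorem, and Section \ref{every sect} treats arbitrary co-indices. Section \ref{res sect} gives an example and a comparison with the Jensen bound.

\section{Background}\label{basics}

The prime power $q$, the constant $\lambda\in\Fq^*$ and the index $\ell$ are fixed. Implied constants, including exponents in running times, may depend on them. All algorithms are deterministic. Logarithms without a base are natural, and ``almost every $m$'' means all $m$ in a set of natural density one.

\subsection{Quasi-twisted codes}\hfill

Let $R=\Fq[x]/\langle x^m-\lambda\rangle$. A \emph{$\lambda$-QT code} of index $\ell$ and co-index $m$ is an $R$-submodule $C\subseteq R^\ell$. We do not require $\gcd(m,q)=1$, nor that $\ell$ be the least shift preserving $C$. If $\mathbf c=\sum_{j=0}^{m-1}\mathbf c_jx^j$ with $\mathbf c_j\in\Fq^\ell$, then the vectors $\mathbf c_j$ are the \emph{rows} of $\mathbf c$, and $\wt(\mathbf c)$ is the sum of their Hamming weights. The minimum distance of $C$ is denoted by $d(C)$. We set
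\[
H_q(\delta)=\delta\log_q(q-1)-\delta\log_q\delta-(1-\delta)\log_q(1-\delta),
\]
and let $H_q^{-1}$ take its values in $[0,1-1/q]$.

For $b$ coprime to $q$, let $\ord_b(q)$ be the multiplicative order of $q$ modulo $b$. Let $J(b)\subseteq\Fq[x]/\langle x^b-1\rangle$ be the ideal whose check polynomial is the cyclotomic polynomial $\Phi_b$. It has dimension $\varphi(b)$, and as a ring it is a product of copies of the field with $q^{\ord_b(q)}$ elements. Hence, if $e\mid\ord_b(q)$, then $\F_{q^e}$ embeds diagonally in $J(b)$, which makes $J(b)$ a vector space over $\F_{q^e}$. Since $q$ is fixed, Berlekamp's factoring algorithm finds such an embedding in time polynomial in $b$.

\subsection{Elliptic curves and decoding}\hfill

Let $E$ be an elliptic curve over a finite field $\K$. For a divisor $D$ of positive degree, the Riemann--Roch space $\mathcal L(D)$ has dimension $\deg D$. If $\sum n_P(P)$ is a principal divisor, then $\sum n_PP=0$ in the group law.

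\begin{thm}[Waterhouse, R\"uck \cite{R}]\label{ruck}
If $|a|\leq2\sqrt{|\K|}$ and the integer $a$ is coprime to $|\K|$, then there is an elliptic curve $E$ over $\K$ such that $E(\K)$ is cyclic of order $|\K|+1+a$.
\end{thm}

We use two decoding results.
\begin{itemize}
\item[(D1)] The code obtained by evaluating $\mathcal L(D)$ at $N$ rational points of $E$ outside the support of $D$ can be decoded in polynomial time from $t$ errors and $s$ erasures if $2t+s\leq N-\deg D-2$. This is the basic algorithm of \cite{SV}, applied after deleting the erased positions.
\item[(D2)] Suppose that an inner code has distance at least $D_{\rm in}$ and a decoder for fewer than $D_{\rm in}/2$ errors. Suppose that an outer code has a decoder for $t$ errors and $s$ erasures whenever $2t+s<D_{\rm out}$. Then Forney's generalized minimum distance algorithm \cite{F} decodes their concatenation from fewer than $D_{\rm in}D_{\rm out}/2$ errors, using polynomially many calls to the two decoders.
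\end{itemize}

\subsection{Distribution of primes}\hfill

The letter $p$ always denotes a prime. The following results are unconditional; see \cite{T} for the first two.
\begin{itemize}
\item[(P1)] (Tur\'an--Kubilius) For real weights $w_p$, put $g(m)=\sum_{p\mid m}w_p$ and $A=\sum_{p\leq X}w_p/p$. Then, with an absolute implied constant,
\[
\sum_{m\leq X}(g(m)-A)^2\ll X\sum_{p\leq X}w_p^2/p.
\]
In particular, if all $w_p\in\{0,1\}$, then $A/2\leq g(m)\leq 3A/2$ for all but $O(X/A)$ integers $m\leq X$.
\item[(P2)] (Siegel--Walfisz) As $y\to\infty$, the number of $p\leq y$ with $p\equiv1\pmod b$ is $(1+o(1))\Li(y)/\varphi(b)$, uniformly for $b\leq\log y$.
\item[(P3)] (Lagarias--Odlyzko \cite[Theorem 1.3]{LO}) Consider a Galois number field of degree $n>1$ and discriminant $\Delta$. If $\log y\geq10n(\log|\Delta|)^2$, then the number of $p\leq y$ that split completely is at most
\[
\frac{2\Li(y)}{n}+c_1y\exp\Bigl(-c_2\sqrt{(\log y)/n}\Bigr),
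\]
where $c_1,c_2>0$ are absolute. The factor $2$ accounts for a possible exceptional zero. Moreover, $\log|\Delta|\leq n\log n+n\sum_{p\mid\Delta}\log p$ by \cite[Proposition 6]{Se}.
\end{itemize}

\section{Quasi-twisted codes with linear minimum distance}\label{main sect}

\subsection{The component codes}\hfill

The smallest component is found by exhaustive search. Its existence follows from the argument of Bazzi and Mitter \cite{BM}, which we give in the form we need.

\begin{lem}\label{inner}
Let $1\leq k<\ell$ and $0<\delta_0<H_q^{-1}(1-k/\ell)$. For every sufficiently large prime $p$ with $\ord_p(q)\geq p^{1/3}$, there is a $k\times\ell$ matrix $G$ over $J(p)$ such that $\wt(\mathbf aG)>\delta_0p\ell$ for all nonzero $\mathbf a\in J(p)^k$. It can be found in time $q^{O(p)}$.
\end{lem}

\begin{proof}
Let $I\subseteq J(p)$ be an ideal of dimension $b>0$, and let $\Sigma$ be the set of words of $I^\ell$ of weight at most $\delta_0p\ell$. Since $I$ is a cyclic code, any $b$ cyclically consecutive rows determine a word of $I^\ell$. Take a uniformly random word of $\Sigma$. Then $\log_q|\Sigma|$ is at most the sum of the base-$q$ entropies of its $b\ell$ entries in these rows. Averaging over the $p$ choices of rows, and using the concavity of $H_q$ and its monotonicity on $[0,1-1/q]$, we obtain $\log_q|\Sigma|\leq b\ell H_q(\delta_0)$.

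Now choose $G$ uniformly at random. If the entries of $\mathbf a$ generate $I$, then $\mathbf aG$ is uniform on $I^\ell$. There are at most $q^{kb}$ such $\mathbf a$. With $e=\ord_p(q)$, every nonzero ideal of $J(p)$ has dimension $je$ for some $j\geq1$, and at most $p^j$ ideals have this dimension. Hence $G$ fails with probability at most
\[
\sum_{j\geq1}p^jq^{-\kappa je},\qquad \kappa=\ell(1-H_q(\delta_0))-k>0.
\]
This is less than $1$ for large $p$. Testing all pairs $(G,\mathbf a)$ takes time $q^{O(p)}$.
\end{proof}

The other two components are elliptic codes. It is known that translation by a torsion point gives such a code a module structure; see Couveignes and Lercier \cite{CL}, and Couveignes and Gasnier \cite{CG} for general unramified abelian covers. We need a version with a twisting constant.

\begin{lem}\label{elliptic}
Let $n\geq1$ and $1\leq k<h$. Let $\K$ be a finite field, let $\mu\in\K^*$ have order $r$, and assume that $|\K|\geq(rnh)^2$. In time polynomial in $|\K|$, one can find a $k\times h$ matrix $G=(I_k\mid *)$ over $\K[y]/\langle y^n-\mu\rangle$ that generates a $\mu$-QT code of minimum distance at least $n(h-k)$. This code can be decoded in polynomial time from $t$ errors and $s$ erasures if $2t+s\leq n(h-k)-2$.
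\end{lem}

\begin{proof}
Put $N=nh$. The interval $[0,2\sqrt{|\K|}]$ contains two integers $a$, differing by $rN$, such that $rN$ divides $|\K|+1+a$. If the characteristic divides $rN$, then both are congruent to $-1$ modulo the characteristic. Otherwise it divides at most one of them. So Theorem \ref{ruck} gives a curve $E$ for which $E(\K)$ is cyclic, of order divisible by $rN$ and greater than $(rN)^2$. We find it by exhaustive search.

Let $A$ generate $E(\K)$ and let $S$ be a point of order $rN$. Put $T=hS$ and $U=nT$, which have orders $rn$ and $r$. The group $E(\K)/\langle S\rangle$ has order greater than $rN>krn$, so
\begin{equation}\label{notin}
krnA\notin\langle S\rangle.
\end{equation}
Let $D=k\sum_{j=0}^{rn-1}(A+jT)$. This divisor has degree $krn$, its support avoids $\langle S\rangle$, and $\mathcal L(D)$ is invariant under $(\tau f)(P)=f(P-T)$. Since $\tau^{rn}=1$ and $\K$ contains $r$ distinct $r$-th roots of unity $\nu$, the space $\mathcal L(D)$ is the direct sum of the $r$ spaces
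\[
\mathcal L_\nu=\{f\in\mathcal L(D): f(P-U)=\nu f(P)\}.
\]

We claim that a nonzero $f\in\mathcal L_\nu$ vanishes at fewer than $kn$ of the points $iS$, $0\leq i<N$. These points lie in distinct cosets of $\langle U\rangle$, so $kn$ such zeros would give $krn$ distinct zeros in $\langle S\rangle$. The divisor of $f$ would then be the sum of these zeros minus $D$, which contradicts \eqref{notin}. The claim gives $\dim\mathcal L_\nu\leq kn$ for each $\nu$. Equality holds because the dimensions add up to $krn$.

Consider the code $\{(f(iS))_{0\leq i<N}:f\in\mathcal L_\mu\}$, with each word arranged in $n$ rows of length $h$. We have $(\tau f)(iS)=f((i-h)S)$ for $i\geq h$, and $(\tau f)(iS)=\mu f((N+i-h)S)$ for $i<h$. Thus the code is $\mu$-QT of index $h$. By the claim, its distance is at least $N-kn$ and its first $k$ columns form an information set. This gives $G$, which is computed by linear algebra from a basis of $\mathcal L(D)$.

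To decode, extend the received word to all of $\langle S\rangle$ by the rule $f(P-U)=\mu f(P)$. There are now $rt$ errors and $rs$ erasures, and $r(2t+s)\leq rN-\deg D-2$. Hence (D1) applies.
\end{proof}

\subsection{A product bound}\hfill

We now combine three components. The use of coprime lengths to keep the shift symmetry goes back to \cite{BJ}.

\begin{thm}\label{product}
Let $\ell>k_0>k_1>k_2\geq1$. Let $m=m_0m_1m_2$ with pairwise coprime factors and $\gcd(m_0m_1,q(q-1))=1$. Suppose that $e_0\mid\ord_{m_0}(q)$ and $e_1\mid\ord_{m_1}(q)$ satisfy
\begin{equation}\label{sizes}
q^{e_0}\geq(k_0m_1)^2,\qquad q^{e_1}\geq((q-1)k_1m_2)^2.
\end{equation}
Let $G_0$ be a $k_0\times\ell$ matrix over $J(m_0)$ with $\wt(\mathbf aG_0)\geq d_0>0$ for all nonzero $\mathbf a\in J(m_0)^{k_0}$. Put $d_i=m_i(1-k_i/k_{i-1})$ for $i=1,2$. Then there is a $\lambda$-QT code $C$ over $\Fq$ of index $\ell$ and co-index $m$ with
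\[
\dim C=k_2\,\varphi(m_0m_1)\,m_2,\qquad d(C)\geq d_0\lceil d_1\rceil\lceil d_2\rceil.
\]
Given $G_0$, one can construct $C$, and decode it from fewer than $d_0\lfloor d_1\rfloor\lfloor d_2\rfloor/2$ errors, in time polynomial in $m$, $q^{m_0}$ and $q^{e_1}$.
\end{thm}

\begin{proof}
Since $\gcd(m_0m_1,q-1)=1$, there is $\mu\in\Fq^*$ with $\mu^{m_0m_1}=\lambda$. Set
\[
R_i=\Fq[x_i]/\langle x_i^{m_i}-1\rangle\quad(i=0,1),\qquad R_2=\Fq[x_2]/\langle x_2^{m_2}-\mu\rangle.
\]
All tensor products below are over $\Fq$. As $(x_0x_1x_2)^m=\lambda$, the substitution $x\mapsto x_0x_1x_2$ defines a ring homomorphism $R\to R_0\otimes R_1\otimes R_2$. By the Chinese Remainder Theorem, it maps the monomial basis bijectively onto the monomial basis, up to nonzero scalars. It is therefore a weight-preserving isomorphism, and we identify the two rings.

For $i=0,1$, let $J_i=J(m_i)\subseteq R_i$ and embed $\K_i=\F_{q^{e_i}}$ in $J_i$. By \eqref{sizes}, Lemma \ref{elliptic} gives a $k_1\times k_0$ matrix $G_1$ over $\K_0\otimes R_1$ and a $k_2\times k_1$ matrix $G_2$ over $\K_1\otimes R_2$. Through the embeddings, the entries of $G_0$, $G_1$ and $G_2$ all lie in $R$. Let $I$ be the ideal $J_0\otimes J_1\otimes R_2$ of $R$ and define
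\begin{equation}\label{code}
C=\{\mathbf a\,G_2G_1G_0:\mathbf a\in I^{k_2}\}\subseteq R^\ell.
\end{equation}
This is an $R$-submodule, and hence a $\lambda$-QT code.

Let $\mathbf a\in I^{k_2}$ be nonzero. The space $V=J_0\otimes J_1$ is a vector space over $\K_1$. Write
\[
\mathbf aG_2=\sum_{j=0}^{m_2-1}\mathbf b_jx_2^j,\qquad\mathbf b_j\in V^{k_1}.
\]
Choose a $\K_1$-linear map $\pi:V\to\K_1$ which, applied to all coefficients, gives $\pi(\mathbf a)\neq\mathbf 0$. Then $\pi(\mathbf aG_2)=\pi(\mathbf a)G_2$ is a nonzero word of the code generated by $G_2$, so its weight is at least $m_2(k_1-k_2)$. Each row has $k_1$ entries. Hence at least $\lceil d_2\rceil$ of the $\mathbf b_j$ are nonzero.

Each $\mathbf b_j$ lies in $(J_0\otimes R_1)^{k_1}$, and $J_0$ is a vector space over $\K_0$. Write
\[
\mathbf b_jG_1=\sum_{i=0}^{m_1-1}\mathbf c_{ij}x_1^i,\qquad\mathbf c_{ij}\in J_0^{k_0}.
\]
If $\mathbf b_j\neq\mathbf 0$, the same argument with a $\K_0$-linear map $J_0\to\K_0$ shows that $\mathbf c_{ij}\neq\mathbf 0$ for at least $\lceil d_1\rceil$ values of $i$. Finally,
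\[
\mathbf aG_2G_1G_0=\sum_{i,j}(\mathbf c_{ij}G_0)\,x_1^ix_2^j.
\]
The summands have disjoint supports, and those with $\mathbf c_{ij}\neq\mathbf 0$ have weight at least $d_0$. This proves the distance bound. It also shows that the encoding in \eqref{code} is injective, which gives the dimension.

For decoding, regard $\mathbf b\mapsto\mathbf bG_1$ as a code of length $m_1$ over the alphabet $J_0^{k_0}$. A basis of $J_0$ over $\K_0$ splits it into copies of the code of Lemma \ref{elliptic}. Suppose that there are $t$ symbol errors and $s$ symbol erasures with $2t+s<\lfloor d_1\rfloor$. Each copy then has at most $k_0t$ errors and $k_0s$ erasures, and
\[
k_0(2t+s)\leq k_0(d_1-1)\leq m_1(k_0-k_1)-2.
\]
So each copy can be decoded. The code of $G_0$ is decoded by exhaustive search. By (D2), we can decode $\mathbf b\mapsto\mathbf bG_1G_0$ from fewer than $d_0\lfloor d_1\rfloor/2$ errors. Now take this code, restricted to $\mathbf b\in V^{k_1}$, as the inner code, and repeat the argument with $G_2$. The running times follow from Lemma \ref{elliptic}, since $|\K_0|\leq q^{m_0}$ and $|\K_1|=q^{e_1}$.
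\end{proof}

\begin{rem}
The factor $\lceil d_1\rceil\lceil d_2\rceil$ plays the role of the defining set bound in \cite{LELO,O}, and $d_0$ plays the role of the distance of the eigencode. No condition is imposed on the factorization of $x_2^{m_2}-\mu$, so $m_2$ may be a large prime modulo which $q$ has large order.
\end{rem}

\subsection{Factorization of a typical co-index}\hfill

To make Theorem \ref{product} run in polynomial time, we need $m_0=O(\log m)$ and $e_1=O(\log m)$. On the other hand, \eqref{sizes} requires $e_1\gg\log m_2$. Thus $\ord_{m_1}(q)$ must have a divisor in a narrow range, while $m_1$ must be small compared with $q^{\ord_{m_0}(q)}$. These conditions can almost always be met together. Let $s_0$ be the least prime greater than $\max\{q,5\}$.

\begin{prop}\label{arith}
Let $\eta>0$. Almost every $m$ can be written as $m=m_0m_1m_2$, with pairwise coprime factors greater than $1/\eta$, so that
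\begin{enumerate}
\item[i.] $\gcd(m_0m_1,q(q-1))=1$ and $\varphi(m_0m_1)\geq(1-\eta)m_0m_1$;
\item[ii.] $m_0$ is prime, $m_0\leq\log m$ and $\ord_{m_0}(q)\geq m_0^{1/3}$;
\item[iii.] $q^{\ord_{m_0}(q)}\geq(\ell m_1)^2$;
\item[iv.] $\ord_{m_1}(q)$ has a divisor $e_1$ with $4\log m\leq e_1\leq4s_0\log m$.
\end{enumerate}
\end{prop}

For the proof, let $X\to\infty$ and put
\[
L=\log\log X,\qquad W=\frac{L}{\sqrt{\log L}},\qquad
\mathcal P=\{p:W<\log\log p\leq2W\}.
\]
Note that $W=o(L)$, while $\exp(W)$ exceeds every fixed power of $L$.

\begin{lem}\label{sums}
Uniformly for integers $1\leq b\leq L^8$, we have
\begin{equation}\label{AP}
\sum_{p\in\mathcal P,\ p\equiv1\ (\mathrm{mod}\ b)}\frac1p=(1+o(1))\frac{W}{\varphi(b)}.
\end{equation}
If $X$ is large, then every prime $s$ with $s_0\leq s\leq L^4$ satisfies
\begin{equation}\label{ordsum}
\sum_{p\in\mathcal P,\ s\mid\ord_p(q)}\frac1p\geq\frac{W}{2s}.
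\end{equation}
\end{lem}

\begin{proof}
Since $L^8\leq\exp(W)$, formula \eqref{AP} follows from (P2) by partial summation.

Let $p\in\mathcal P$ satisfy $p\equiv1\pmod s$ and $s\nmid\ord_p(q)$. Then $q^{(p-1)/s}\equiv1\pmod p$, so $p$ splits completely in $\mathbb Q(\zeta_s,q^{1/s})$, where $\zeta_s$ is a primitive $s$-th root of unity. As $s>q$, the integer $q$ is not an $s$-th power, and this Galois field has degree $n=s(s-1)\leq L^8$. Only primes dividing $qs$ ramify in it, so $\log|\Delta|\leq L^{O(1)}$. Hence (P3) applies whenever $\log y\geq\exp(W)$, and its second term is $o(\Li(y)/n)$ uniformly in $s$ and $y$. By partial summation, the reciprocals of these primes $p$ add up to at most $(2+o(1))W/(s(s-1))$. Subtracting this from \eqref{AP} with $b=s$ leaves at least $(1-2/s-o(1))W/(s-1)$. Since $s\geq7$, we obtain \eqref{ordsum}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{arith}]
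We consider $\sqrt X<m\leq X$ and discard $o(X)$ integers in each of the first four steps.

\emph{Step 1: The factor $m_0$.} A prime $p\leq y$ with $\ord_p(q)<p^{1/3}$ divides $\prod_{1\leq j<y^{1/3}}(q^j-1)$. There are $O(y^{2/3})$ such primes, so the sum of their reciprocals converges. By Mertens' theorem, the primes with
\[
\exp(9W)<p\leq\exp(L/2),\qquad\ord_p(q)\geq p^{1/3}
\]
have reciprocal sum $\log(L/(18W))+o(1)$, which tends to infinity. By (P1), we may assume that one of them divides $m$, and we call it $m_0$. Then ii holds, because $\exp(L/2)=\sqrt{\log X}\leq\log m$.

\emph{Step 2: The factors $m_1$ and $m_2$.} Let $m_1$ be the product of the primes of $\mathcal P$ that divide $m$. These primes are all larger than $m_0$. Put $m_2=m/(m_0m_1)$. We may assume that $p^2\nmid m$ for all $p>\exp(9W)$, so the three factors are pairwise coprime. By (P1) and \eqref{AP} with $b=1$, we may assume that $m_1$ has at least one and at most $2W$ prime factors. Every prime factor of $m_0m_1$ exceeds $\exp(9W)$, so i holds for large $X$. Moreover,
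\[
\log m_1\leq2W\exp(2W),\qquad\ord_{m_0}(q)\geq\exp(3W),
\]
which gives iii. Since $m_0m_1=X^{o(1)}$, all three factors tend to infinity.

\emph{Step 3: Small prime factors of the order.} If $p\mid m_1$, then $\ord_p(q)\mid\ord_{m_1}(q)$. By (P1) and \eqref{ordsum}, a given prime $s\in[s_0,L^{1/3}]$ fails to divide $\ord_{m_1}(q)$ for only $O(Xs/W)$ integers $m$. The total over all such $s$ is $O(XL^{2/3}/W)=o(X)$. So we may assume that all primes in $[s_0,L^{1/3}]$ divide $\ord_{m_1}(q)$.

\emph{Step 4: Larger prime factors of the order.} Let $\mathcal S$ be the set of primes in $(L^3,L^4]$. Then $\sum_{s\in\mathcal S}1/s\to\log(4/3)>1/4$. For $p\in\mathcal P$, let $w_p$ be the number of $s\in\mathcal S$ that divide $\ord_p(q)$, and let $w_p=0$ for all other $p$. Lemma \ref{sums} gives
\[
\sum_p\frac{w_p}{p}\geq\frac W8,\qquad
\sum_p\frac{w_p^2}{p}\ll\sum_{s,s'\in\mathcal S}\frac{W}{\varphi(\operatorname{lcm}(s,s'))}\ll W.
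\]
By (P1), we have $\sum_{p\mid m}w_p\geq W/16$ for all but $O(X/W)$ integers $m$.

If some $s\in\mathcal S$ is counted twice in this sum, then $m$ is divisible by two distinct primes of $\mathcal P$ that are congruent to $1$ modulo $s$. By \eqref{AP}, the number of such $m$ is
\[
\ll X\sum_{s\in\mathcal S}\frac{W^2}{s^2}\ll\frac{XW^2}{L^3}=o(X).
\]
So we may assume that at least $W/16$ distinct primes of $\mathcal S$ divide $\ord_{m_1}(q)$. For large $X$, their product is at least
\[
L^{3W/16}=\exp\Bigl(\tfrac{3}{16}L\sqrt{\log L}\Bigr)\geq4\log X.
\]

\emph{Step 5: The divisor $e_1$.} List the prime factors of $\ord_{m_1}(q)$ found in Steps 3 and 4 as $r_1<\cdots<r_u$, and put $\Pi_i=r_1\cdots r_i$, with $\Pi_0=1$. Then
\[
r_{i+1}\leq s_0\Pi_i\qquad(0\leq i<u).
\]
For the primes of Step 3, this follows from $r_1=s_0$ and Bertrand's postulate. For those of Step 4, it holds because the primes of Step 3 have product $\exp((1+o(1))L^{1/3})>L^4$.

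We show by induction on $i$ that $\Pi_i$ has a divisor in $[z,s_0z]$ for every real $z\in[1,\Pi_i]$. This is clear for $i=0$. Let $z\in[1,\Pi_{i+1}]$. If $z\leq\Pi_i$, we use the induction hypothesis. If $z\geq r_{i+1}$, we apply it to $z/r_{i+1}$ and multiply the divisor by $r_{i+1}$. Otherwise $z<r_{i+1}\leq s_0\Pi_i<s_0z$, and we take $r_{i+1}$ itself. Since $\Pi_u\mid\ord_{m_1}(q)$ and $\Pi_u\geq4\log m$, the choice $z=4\log m$ proves iv.
\end{proof}

\subsection{The main result}\hfill

\begin{thm}\label{main}
Fix a prime power $q$, a constant $\lambda\in\Fq^*$ and integers $\ell>k_0>k_1>k_2\geq1$. Put
\[
\delta=H_q^{-1}\Bigl(1-\frac{k_0}{\ell}\Bigr)\Bigl(1-\frac{k_1}{k_0}\Bigr)\Bigl(1-\frac{k_2}{k_1}\Bigr)
\]
and fix $0<\varepsilon<\delta$. There is a set $\mathcal M$ of positive integers, of natural density one, such that the following can be done deterministically in time polynomial in $m$.
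\begin{enumerate}
\item[i.] Decide whether $m\in\mathcal M$.
\item[ii.] For $m\in\mathcal M$, compute a generator matrix of a $\lambda$-QT code $C$ over $\Fq$, of index $\ell$ and co-index $m$, with
\[
\frac{\dim C}{m\ell}\geq\frac{k_2}{\ell}-\varepsilon,\qquad\frac{d(C)}{m\ell}\geq\delta-\varepsilon.
\]
\item[iii.] Decode $C$ from any pattern of fewer than $(\delta-\varepsilon)m\ell/2$ errors.
\end{enumerate}
\end{thm}

\begin{proof}
Choose a positive rational $\delta_0<H_q^{-1}(1-k_0/\ell)$ within $\varepsilon/2$ of this value, and a small rational $\eta>0$. Let $\mathcal M$ be the set of integers that have a factorization as in Proposition \ref{arith}. It has density one. Trying all factorizations decides membership, and finds $m_0,m_1,m_2,e_1$, in time polynomial in $m$.

Let $m\in\mathcal M$. If $\eta$ is small enough, then Lemma \ref{inner} applies with $p=m_0$ and $k=k_0$, and gives $G_0$ with $d_0\geq\delta_0m_0\ell$. Take $e_0=\ord_{m_0}(q)$. The first condition in \eqref{sizes} follows from part iii of Proposition \ref{arith}. The second follows from part iv, since $q^{e_1}\geq m^{4\log2}$, where $4\log2>2$ and $m>1/\eta$ is large.

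Theorem \ref{product} now gives a code of rate at least $(1-\eta)k_2/\ell$. As $m_1,m_2>1/\eta$, we also have
\[
\frac{d_0\lfloor d_1\rfloor\lfloor d_2\rfloor}{m\ell}\geq\delta_0\Bigl(1-\frac{k_1}{k_0}-\eta\Bigr)\Bigl(1-\frac{k_2}{k_1}-\eta\Bigr).
\]
For small $\eta$, these bounds give the stated rate, distance and decoding radius. Both $m_0$ and $e_1$ are $O(\log m)$, so all running times are polynomial in $m$.
\end{proof}

\begin{cor}\label{range}
Fix $q$ and $\lambda$. In each of the following cases, $\lambda$-QT codes can be constructed in deterministic polynomial time for almost every co-index.
\begin{enumerate}
\item[i.] Any fixed index $\ell\geq4$, rate at least any fixed number below $1-3/\ell$, and relative distance bounded away from zero.
\item[ii.] Relative distance at least any fixed number below $1-1/q$, a suitable fixed index, and rate bounded away from zero.
\end{enumerate}
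\end{cor}

\begin{proof}
For i, take $(k_0,k_1,k_2)=(\ell-1,\ell-2,\ell-3)$. For ii, take $(\ell,k_0,k_1,k_2)=(u^3,u^2,u,1)$ with $u$ large. In both cases choose $\varepsilon$ small.
\end{proof}

\section{Quasi-twisted codes of arbitrary co-index}\label{every sect}

Theorem \ref{main} needs a factorization of $m$. Without one, we can still get arbitrarily close to the exponent $1$. The proof compares a tail-biting code with the underlying convolutional code, as is usual, but does so at several scales at once.

\begin{thm}\label{every}
Fix $q$, $\lambda\in\Fq^*$ and integers $1\leq t<\ell$. There is a constant $c>0$ such that, for every $m\geq3$, one can construct in deterministic polynomial time a $\lambda$-QT code $C$ of index $\ell$ and co-index $m$ with
\[
\dim C\geq(\ell-t)m,\qquad d(C)\geq c\Bigl(\frac{m}{\log m}\Bigr)^{t/(t+1)}.
\]
\end{thm}

\begin{proof}
By Bertrand's postulate, there are distinct primes $a_1,\ldots,a_\ell>\log_2(m+1)$ of size $O(\log m)$. Find a primitive element $\theta_i$ of each $\F_{q^{a_i}}$ by exhaustive search. Since $(q^{a_i}-1)/(q-1)>m$, each of $\theta_i,\theta_i^2,\ldots,\theta_i^m$ has degree exactly $a_i$ over $\Fq$.

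Put $B=\lfloor(m/\log m)^{1/(t+1)}\rfloor$. For $1\leq j\leq t$, let $g_{ij}$ be the least common multiple of the minimal polynomials of the elements $\theta_i^v$, $1\leq v\leq B^j$. For fixed $j$, the polynomials $g_{1j},\ldots,g_{\ell j}$ are pairwise coprime, because their irreducible factors have different degrees. Set $h_{ij}=\prod_{i'\neq i}g_{i'j}$. For a suitable constant $\gamma$, we have $\deg h_{ij}\leq\rho_j:=\gamma B^j\log m$. Define
\[
C=\Bigl\{(c_1,\ldots,c_\ell)\in R^\ell:\sum_{i=1}^{\ell}h_{ij}c_i=0\text{ in }R\text{ for }1\leq j\leq t\Bigr\}.
\]
This is a $\lambda$-QT code of dimension at least $(\ell-t)m$.

Suppose that polynomials $f_1,\ldots,f_\ell$ of degree less than $m$, not all zero, satisfy $\sum_ih_{ij}f_i=0$ in $\Fq[x]$. Then $g_{ij}\mid f_i$ for every $i$. As $\theta_i$ has order greater than $m$, the BCH bound gives
\begin{equation}\label{free}
\sum_i\wt(f_i)>B^j.
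\end{equation}

Now let $\mathbf c\in C$ have weight $w>0$. View the positions of its nonzero rows on the circle $\mathbb Z/m\mathbb Z$, and call the distance from one such position to the next a \emph{gap}. There are at most $w$ gaps and their sum is $m$. Let $N_j$ be the number of gaps greater than $\rho_j$. We claim that
\begin{equation}\label{gaps}
N_jB^j\leq w.
\end{equation}
Assume that $N_j>0$. Cutting the circle at these gaps splits $\mathbf c$ into $N_j$ nonzero pieces. A piece with first row $a$ and last row $a+b$ has the form $x^a(f_1,\ldots,f_\ell)$ with $\deg f_i\leq b$. Let $g>\rho_j$ be the gap that follows it. Then $\sum_ih_{ij}f_i$ has degree less than $b+g\leq m$. So the contribution of this piece to the $j$-th check is supported on the arc $[a,a+b+g)$. These arcs are disjoint for different pieces. Hence $\sum_ih_{ij}f_i=0$ in $\Fq[x]$ for each piece, and \eqref{free} proves \eqref{gaps}.

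If $N_t>0$, then $w\geq B^t$. Otherwise every gap is at most $\rho_t$, and grouping the gaps by size gives
\[
m\leq w\rho_1+\sum_{j=1}^{t-1}N_j\rho_{j+1}\leq t\gamma wB\log m.
\]
In both cases $w\gg(m/\log m)^{t/(t+1)}$.
\end{proof}

Let $m$ be an odd prime with $q$ as a primitive root. Write the elements of the field $\K=\Fq[x]/\langle\Phi_m\rangle$ in the basis $1,x,\ldots,x^{m-2}$. The \emph{Weldon code} given by $\alpha_1,\ldots,\alpha_t\in\K$ is $\{(a,\alpha_1a,\ldots,\alpha_ta):a\in\K\}$. Guruswami and Li \cite[Section 5]{GL} asked whether, for some fixed $t>2$, there are explicit $\alpha_i$ for which the distance is asymptotically larger than $\sqrt m$. The answer is yes, and $t=2$ is already enough.

\begin{cor}\label{weldon}
For fixed $q$ and $t\geq2$, and every prime $m$ as above, one can find in deterministic polynomial time a Weldon code of rate $1/(t+1)$ and minimum distance $\Omega((m/\log m)^{t/(t+1)})$.
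\end{cor}

\begin{proof}
Take $\lambda=1$ and $\ell=t+1$ in Theorem \ref{every}. The $t$ checks defining $C$, reduced modulo $\Phi_m$, have a nonzero solution in $\K^{t+1}$. After scaling and reordering the coordinates, it is $(1,\alpha_1,\ldots,\alpha_t)$. Represent a nonzero word of the resulting Weldon code by a vector $\mathbf c$ of polynomials of degree at most $m-2$. Then $(x-1)\mathbf c$ is a nonzero word of $C$, so $2\wt(\mathbf c)\geq d(C)$.
\end{proof}

\section{Examples and comparison results}\label{res sect}

Assume that $\gcd(m,q)=1$, so that the Jensen bound $d_J$ of a nonzero $\lambda$-QT code $C$ is defined (see \cite{J,O}). Let $I$ be the sum of the minimal constacyclic codes that belong to the nonzero constituents of $C$. The rate of $I$ is at least that of $C$. The last term in the minimum defining $d_J$ is $d(I)$ times the distance of a code of length $\ell$, so
\[
d_J\leq\ell\,d(I).
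\]
Hence, if the Jensen bound certifies a good family of fixed index, then good constacyclic codes exist.

For the code \eqref{code}, the ideal $I$ is $J_0\otimes J_1\otimes R_2$. It contains the nonzero element $\prod_{i=0,1}\prod_{p\mid m_i}(1-x_i^{m_i/p})$. If $m_0m_1$ has $\omega$ distinct prime factors, it follows that $d_J\leq\ell\,2^\omega=m^{o(1)}$. The codes of Theorem \ref{main} nevertheless have distance linear in $m$.

\begin{ex}
Let $q=2$ and $(\ell,k_0,k_1,k_2)=(4,3,2,1)$. Take $m_0=19$ and $m_1=163$. The number $2$ is a primitive root modulo both primes, so we may take $e_0=18$ and $e_1=162$. Since $(3\cdot163)^2<2^{18}$, condition \eqref{sizes} holds for all $m_2\leq2^{80}$.

The ideal $J(19)\cong\F_{2^{18}}$ is the even-weight code. The number of nonzero words of $J(19)^4$ of weight less than $6$ is
\[
4\binom{19}{2}+4\binom{19}{4}+6\binom{19}{2}^2=191634<2^{18}.
\]
A random hyperplane over $\F_{2^{18}}$ contains a given nonzero word with probability less than $2^{-18}$. So some hyperplane avoids all these words, and a basis of it gives $G_0$ with $d_0=6$. For every $m_2\leq2^{80}$ coprime to $3097=19\cdot163$, Theorem \ref{product} yields a binary QC code of index $4$ with parameters
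\[
[\,12388\,m_2,\ 2916\,m_2,\ \geq165\,m_2\,].
\]
When $m_2$ is odd, the Jensen bound of this code is at most $16$.
\end{ex}

Table \ref{table} lists some binary instances of Theorem \ref{main}.

\begin{table}[ht]
\caption{Limiting rate and guaranteed relative distance in Theorem \ref{main} for $q=2$. The distances are rounded down.}\label{table}
\centering
\begin{tabular}{c|c|c|c}
\hline
$\ell$ & $(k_0,k_1,k_2)$ & $k_2/\ell$ & $\delta$\\
\hline
12 & $(10,8,6)$ & $1/2$ & 0.0012\\
4 & $(3,2,1)$ & $1/4$ & 0.0069\\
8 & $(4,2,1)$ & $1/8$ & 0.0275\\
18 & $(9,3,1)$ & $1/18$ & 0.0489\\
\hline
\end{tabular}
\end{table}

These values are well below the Gilbert--Varshamov bound, and our bound on the exceptional proportion in Proposition \ref{arith} tends to zero very slowly. Theorem \ref{main} does not cover the indices $2$ and $3$. For prime co-indices we have proved only Theorem \ref{every}, and we leave open whether linear distance can be reached there by a deterministic polynomial-time construction of fixed index.

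\end{document}
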